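# When does projected centripetal acceleration escape limit cycles?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predictive projection centripetal acceleration (PPCA) corrects gradient descent ascent by the part of a predicted change of gradient that is orthogonal to the current gradient. Its theory has been confined to bilinear games, where the projection does nothing. We give a local condition, called turning, under which the correction points toward the unique critical point of a nonlinear game. In the plane, the condition says that the critical points have non-real eigenvalues and the gradient orbits have no inflection points. We prove last-iterate linear convergence of PPCA on turning games at a dimension-free rate, and show that the threshold $1/\sqrt2$ in the condition is sharp. We also exhibit a game with attracting cycles that PPCA solves, although it lies outside the known weak Minty range and defeats every nonnegative combination of the gradient, extragradient and Hamiltonian flows.

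## 1 Introduction

Generative adversarial networks (GANs) [10] are trained by solving a zero-sum game
$$\min_\theta\max_\phi V(\theta,\phi).$$
Gradient descent ascent (GDA) often circles a solution instead of approaching it. Daskalakis et al. [5] showed that optimism removes this behavior in bilinear games. Balduzzi et al. [3] and Gemp and Mahadevan [8] proposed moving across the rotation, using the skew part of the Jacobian. Peng et al. [16] compared the cycles with uniform circular motion and used the change of gradient as a centripetal acceleration.

Li and Yang [14] refine this picture. Their algorithm PPCA predicts the change of gradient and removes its tangential component, so that the remainder should aim at the center. They observe that the removed component is zero in bilinear games. They then drop the projection and prove linear convergence on bilinear games for the resulting algorithm, PCAA.

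The cycles of a bilinear game are only neutrally stable. Hsieh et al. [12] showed that nonlinear games can have attracting cycles that trap many methods. Global guarantees therefore need additional structure, and two kinds are prominent.

The first is the weak Minty condition of Diakonikolas et al. [6]. For $L$-Lipschitz gradients, Pethick et al. [17] reached the range $\rho<1/(2L)$ of its parameter, and Alacaoglu et al. [2] reached $\rho<1/L$. The second is uniform nonsingularity of the Jacobian. It underlies the Hamiltonian gradient analysis of Abernethy et al. [1] and the recent first-order bounds of Su et al. [18].

To our knowledge, the geometric premise of PPCA has not been examined in nonlinear games. We ask the following questions.

*Q1: When does the projected term point toward a critical point, and can this be checked without knowing that point? Q2: Does PPCA then converge even if GDA has attracting cycles, and how fast? Q3: Does the projection achieve something that unprojected corrections cannot? Q4: Where does the mechanism break down?*

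We answer them by restricting the game to two-dimensional planes. If the orbits always bend the same way on a large enough family of planes, then their acceleration locates the critical point.

### Contributions

- We introduce the turning condition and prove that it forces the projected term to point toward the unique critical point, for every prediction length (Theorem 3.5). In the plane we obtain an equivalence (Corollary 3.6).
- We prove that a critical point exists, and that PPCA converges to it linearly (Theorems 5.1 and 5.2). With normalized steps the complexity is $O((L/\sigma)^2\log(1/\epsilon))$ below the threshold, where $\sigma$ is the turning rate.
- We give a turning game that satisfies neither of the two hypotheses above. PCAA fails on it for all nonnegative parameters, as do the consensus, Hamiltonian and symplectic adjustment flows with fixed coefficients (Proposition 4.1).
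- We show that the threshold $1/\sqrt2$ is sharp for PPCA and for a general class of two-gradient rules (Theorem 5.5).

## 2 Preliminaries

Write $z=(\theta,\phi)\in\mathbb R^d$ and let $V$ be of class $C^2$. Put
$$F=(\nabla_\theta V,-\nabla_\phi V),\qquad J=DF.$$
A *critical point* is a zero of $F$, and a *GDA orbit* is a solution of $\dot z=-F(z)$. When $F(z)\ne0$, let $P_z$ be the orthogonal projection onto $F(z)^\perp$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. In an oriented plane, $i$ denotes rotation by $\pi/2$.

**Definition 2.1** (See [2, 6]). A critical point $z^*$ satisfies the *weak Minty condition* with parameter $\rho\geq 0$ if $\langle F(z),z-z^*\rangle\ge-\rho|F(z)|^2$ for all $z$.

**Definition 2.2** (See [13]). We call a critical point a *strict local minimax point* if $V_{\phi\phi}\prec0$ and $V_{\theta\theta}-V_{\theta\phi}V_{\phi\phi}^{-1}V_{\phi\theta}\succ0$ there.

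**Lemma 2.3** (See [11]). *If $H$ is a continuous vector field on a closed ball $K$, then some $\bar z\in K$ satisfies $\langle H(\bar z),z-\bar z\rangle\ge0$ for all $z\in K$.*

## 3 Predictive projection centripetal acceleration

### 3.1 Related algorithms

Both algorithms in [14] start from the prediction $\hat z=z-\gamma F(z)$. The unprojected update is
$$z^+=z-\alpha F(z)-\beta\big(F(\hat z)-F(z)\big).\tag{PCAA}$$
It includes GDA and the extragradient method with arbitrary prediction and update steps. The projected update is
$$z^+=z-\alpha F(z)+\beta C_\gamma(z),\qquad C_\gamma(z)=-P_z\big(F(\hat z)-F(z)\big)=-P_zF(\hat z).\tag{PPCA}$$
We set $z^+=z$ at a critical point, and call $C_\gamma$ the *centripetal term*. As $\gamma\to0$, $C_\gamma/\gamma$ tends to $P_zJF$, the normal acceleration of the GDA orbit.

For comparison we use the family of flows considered in [8],
$$\dot z=-(aI+bJ^{\mathrm T}-cJ)F,\qquad a,b,c\ge0,\quad (a,b,c)\neq0.\tag{LIN}$$
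It contains the continuous-time forms of extragradient and PCAA ($b=0$), consensus optimization [15] ($c=0$), Hamiltonian gradient descent ($a=c=0$), and symplectic gradient adjustment with a fixed coefficient ($b=c$).

### 3.2 Turning games

Fix $\delta\in(0,1)$ and a skew-symmetric matrix $Q$ whose smallest singular value is $1$. In particular, $d$ is even. Call an ordered orthonormal pair $(v,\ell)$ *admissible* if $\langle Qv,\ell\rangle\ge\delta$. This number does not change when the pair is rotated within its plane, so admissibility is a property of the oriented plane. The pair $(v,Qv/|Qv|)$ is always admissible.

**Definition 3.1.** Let $\sigma>0$. The game is *$(\sigma,\delta)$-turning* on a convex set $\Omega$ if, for some such $Q$,
$$\langle F(z),\ell\rangle=0\quad\Longrightarrow\quad\langle J(z)v,\ell\rangle\ge\sigma\tag{3.1}$$
for all $z\in\Omega$ and all admissible pairs $(v,\ell)$.

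To interpret this, restrict $F$ to a translate of an admissible plane and project its values onto the plane. Condition (3.1) says that the direction of this planar field rotates along its own orbits at angular speed at least $\sigma$. The condition does not refer to a solution, and PPCA does not use $Q$.

Turning is preserved by positive rescaling. If $h\ge h_0>0$ is a $C^1$ function and $\ell\perp F(z)$, then $\langle D(hF)v,\ell\rangle=h\langle Jv,\ell\rangle$. In particular, for $\Phi\in C^2(\mathbb R)$,
$$V\text{ is }(\sigma,\delta)\text{-turning and }\Phi'(V)\ge h_0\quad\Longrightarrow\quad\Phi(V)\text{ is }(h_0\sigma,\delta)\text{-turning}.\tag{3.2}$$

### 3.3 The direction of the centripetal term

In Lemmas 3.2–3.4 and Theorem 3.5, the game is $(\sigma,\delta)$-turning on $\Omega$ and $\|J\|\le L$ on $\Omega$. The first lemma uses the one-dimensional argument behind the differential criteria for pseudomonotonicity [4].

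**Lemma 3.2.** *Let $z\in\Omega$, let $(v,\ell)$ be admissible, and suppose $\langle F(z),\ell\rangle=0$. Then $t\langle F(z+tv),\ell\rangle>0$ whenever $t\ne0$ and $z+tv\in\Omega$.*

*Proof.* By (3.1), the $C^1$ function $t\mapsto\langle F(z+tv),\ell\rangle$ has positive derivative at each of its zeros. On an interval, such a function has at most one zero. It is negative before that zero and positive after it. ∎

**Lemma 3.3.** *Let $(v,\ell)$ be admissible.*

*(i) If $z^*\in\Omega$ is critical and $z=z^*+tv\in\Omega$ with $t>0$, then*
$$\langle F(z),\ell\rangle\ge\frac\sigma L\sqrt{\langle F(z),v\rangle^2+\langle F(z),\ell\rangle^2}.$$

*(ii) If $v=F(z)/|F(z)|$, $0<\gamma L\le1/3$ and $z,\hat z\in\Omega$, then $\langle C_\gamma(z),\ell\rangle\ge\gamma\sigma|F(z)|/2$.*

*Proof.* Along a line in $\Omega$ with direction $v$, write
$$\langle F,v\rangle=r\cos\psi,\qquad\langle F,\ell\rangle=r\sin\psi,\qquad s=\sin\psi,$$
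wherever $r>0$. The pair $\tilde v=\cos\psi\,v+\sin\psi\,\ell$, $\tilde\ell=-\sin\psi\,v+\cos\psi\,\ell$ is admissible, and $\tilde\ell\perp F$. Differentiating along the line and using $\cos\psi\,v=\tilde v-s\ell$ gives
$$rs'=\cos\psi\,\langle Jv,\tilde\ell\rangle=\langle J\tilde v,\tilde\ell\rangle-s\langle J\ell,\tilde\ell\rangle\ge\sigma-L|s|.\tag{3.3}$$

(i) Lemma 3.2 gives $r>0$ and $s>0$ for $t>0$. Since $F(z^*+tv)=tJ(z^*)v+o(t)$ and $\langle J(z^*)v,\ell\rangle\ge\sigma$, we have $s(0^+)\ge\sigma/L$. By (3.3), $s$ is increasing wherever $0<s<\sigma/L$. Hence $s\ge\sigma/L$ throughout.

(ii) Put $g=F(z)$. Apply (3.3) to the admissible pair $(-v,-\ell)$ on the segment $z-tv$, $0\le t\le\gamma|g|$. Here $s(0)=0$, $s\ge0$ by Lemma 3.2, and $|g|-Lt\le r\le|g|+Lt$.

By (3.3), the function $(\sigma-Ls)(|g|+Lt)$ has nonpositive derivative wherever it is positive. It therefore never exceeds its initial value $\sigma|g|$, which gives $s\ge\sigma t/(|g|+Lt)$. At $t=\gamma|g|$,
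$$\langle C_\gamma(z),\ell\rangle=rs\ge\gamma\sigma|g|\,\frac{1-\gamma L}{1+\gamma L}\ge\frac{\gamma\sigma|g|}2.\qquad∎$$

**Lemma 3.4.** *Let $|v|=1$ and $x=|Qv|$. Suppose that $h\perp v$ and that $\langle h,\ell\rangle>0$ whenever $(v,\ell)$ is admissible. Then*
$$\langle Qv,h/|h|\rangle\ge\sqrt{x^2-\delta^2},$$
*and $h=k(Qv+e)$ for some $k>0$ and $|e|\le\delta$.*

*Proof.* The admissible $\ell$ are the unit vectors of $v^\perp$ within angle $\arccos(\delta/x)$ of $Qv$. Let $\vartheta$ be the angle between $h$ and $Qv$. Taking $\ell=Qv/x$ shows that $\vartheta<\pi/2$.

Suppose $\vartheta>\arcsin(\delta/x)$. In the plane spanned by $h$ and $Qv$, take $\ell$ at angle $\arccos(\delta/x)$ from $Qv$, on the side away from $h$. Then $\langle h,\ell\rangle<0$, a contradiction.

So $x\sin\vartheta\le\delta$, which gives the first claim. For the second, let $Qv+e$ be the orthogonal projection of $Qv$ onto the line through $h$. ∎

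We can now answer Q1. Put $\tau=\sqrt{1-\delta^2}-\delta$. This is nonnegative exactly when $\delta\le1/\sqrt2$.

**Theorem 3.5.** *Suppose $\delta\le1/\sqrt2$ and $z^*\in\Omega$ is critical. Then $z^*$ is the only critical point in $\Omega$. Let $z\in\Omega\setminus\{z^*\}$, let $\gamma>0$ be any number with $\hat z\in\Omega$, and write $C=C_\gamma(z)$. Then $\langle C,z^*-z\rangle>0$, and*
$$\langle C,z^*-z\rangle\ge\frac{\tau\sigma}{3L}\,|C|\,|z-z^*|.\tag{3.4}$$
*If $\gamma L\le1/3$, then also*
$$\langle C,z^*-z\rangle\ge\frac{\gamma\sigma^2}{2L}\,|F(z)|\,|z-z^*|\ge\frac{\sigma^2}{2L^2}\,|C|\,|z-z^*|.\tag{3.5}$$

*Proof.* Put $w=z-z^*$, $v=w/|w|$, $g=F(z)$ and $x=|Qv|\ge1$.

*Step 1: the plane spanned by $w$ and $g$ is admissible.* By Lemma 3.2 at $z^*$, we have $\langle g,\ell\rangle>0$ whenever $(v,\ell)$ is admissible. Thus the component of $g$ orthogonal to $v$ is nonzero. In particular $g\neq 0$, which proves uniqueness.

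Let $n$ be the direction of that component. Lemma 3.4 gives
$$\langle Qv,n\rangle\ge\sqrt{x^2-\delta^2}\ge x\sqrt{1-\delta^2}\ge\delta+\tau x.\tag{3.6}$$
So $(v,n)$ is admissible. Write
$$u=g/|g|=\cos\psi\,v+\sin\psi\,n,\qquad m=-\sin\psi\,v+\cos\psi\,n.$$
Then $(u,m)$ is admissible, and $\sin\psi\ge\sigma/L$ by Lemma 3.3(i). Since $C\perp u$ and $P_zw=-|w|\sin\psi\,m$,
$$\langle C,z^*-z\rangle=|w|\sin\psi\,\langle C,m\rangle.\tag{3.7}$$

*Step 2: positivity and (3.5).* Lemma 3.2 at $z$, with $t=-\gamma|g|$, gives $\langle C,\ell\rangle>0$ whenever $(u,\ell)$ is admissible. Taking $\ell=m$ in (3.7) proves positivity. Lemma 3.3(ii) and the bound $|C|\le\gamma L|g|$ give (3.5).

*Step 3: $\|Q\|\le L/\sigma$.* At $z^*$, the inequality in (3.1) holds for every admissible pair. In particular $\sigma\le L$, which settles the case $d=2$, where $\|Q\|=1$.

For $d\ge4$, take a unit vector $p$ with $|Qp|=\|Q\|$ and a unit vector $q\perp p,Qp$. The two vectors
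$$\ell_\pm=\frac{\delta\,Qp}{\|Q\|^2}\pm\sqrt{1-\frac{\delta^2}{\|Q\|^2}}\;q$$
form admissible pairs with $p$. Averaging the inequalities $\langle J(z^*)p,\ell_\pm\rangle\ge\sigma$ yields $\sigma\le\delta L/\|Q\|$.

*Step 4: proof of (3.4).* By Step 2 and Lemma 3.4, $C=k(Qu+e)$ with $k>0$ and $|e|\le\delta$. We have $\langle Qu,m\rangle=\langle Qv,n\rangle$ and $|Qu|\le x+\|Q\|\sin\psi$. With (3.6), this gives
$$\frac{\langle C,m\rangle}{|C|}\ge\frac{\tau x}{2x+\|Q\|\sin\psi}\ge\frac{\tau}{2+\|Q\|\sin\psi}.$$
By (3.7), the cosine of the angle between $C$ and $z^*-z$ is at least $\tau/(2/\sin\psi+\|Q\|)\ge\tau\sigma/(3L)$. ∎

For $d=2$ we have $Q=\pm i$, and $\delta$ plays no role. At a non-critical point put $\omega=\det(F,JF)/|F|^2$. The GDA orbit through the point has curvature $|\omega|/|F|$ there, and we call a zero of $\omega$ an *inflection point*.

**Corollary 3.6.** *Let $d=2$. Suppose that a critical point $z^*$ exists and that $J$ has non-real eigenvalues at every critical point. The following are equivalent.*

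*(a) No GDA orbit has an inflection point.*

*(b) On every closed disc, the game is turning for some $\sigma>0$.*

*(c) $z^*$ is the only critical point, and $\langle P_zJF,z^*-z\rangle>0$ for all $z\ne z^*$.*

*Proof.* Assume (a). The critical points are isolated, so their complement is connected and $\omega$ has one sign, say positive. At a critical point, $\det(v,Jv)$ has no zero on the unit circle. It is positive there, because $J$ is continuous and $\omega>0$ nearby.

Thus $\det(v,J(z)v)>0$ on the set of all $(z,v)$ with $z$ in the disc, $|v|=1$ and $\det(v,F(z))=0$. This set is compact, so (b) holds with $Q=i$.

To pass from (b) to (c), divide the first inequality of (3.5) by $\gamma$ and let $\gamma\to0$. Finally, (c) implies (a) because $P_zJF=\omega\,iF$. ∎

So in the plane, a normal acceleration that never vanishes must always point toward the critical point.

**Remark 3.7.** In the setting of Corollary 3.6, suppose instead that $\omega$ takes both signs. Since $\det(F(z),F(\hat z))=-\gamma\omega|F|^2+o(\gamma)$, the intermediate value theorem gives, for every small $\gamma$, a non-critical point where $C_\gamma=0$. This is a spurious fixed point of PPCA with $\alpha=0$.

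## 4 Two illustrative examples

### 4.1 Bilinear coupling with arbitrary common curvature

Let $B$ be skew-symmetric with smallest singular value $s>0$. Suppose that for every $z$ there is a real number $c(z)$ with
$$\|J(z)-B-c(z)I\|\le\delta_0s,\qquad 0\le\delta_0<1/\sqrt2.\tag{4.1}$$
Take $Q=B/s$ and $\delta\in(\delta_0,1/\sqrt2]$. Every admissible pair satisfies $\langle Jv,\ell\rangle\ge(\delta-\delta_0)s$, so the game is turning. The sign and size of $c(z)$ are unrestricted.

For instance, let
$$V=\theta^{\mathrm T}A\phi+f(\theta)-g(\phi),$$
with $A$ square and invertible. Condition (4.1) holds if, at each point, the eigenvalues of $\nabla^2f$ and $\nabla^2g$ lie in a common interval of length $2\delta_0\sigma_{\min}(A)$. The interval may lie anywhere on the real line.

By (3.2), $\Phi(V)$ is also turning on every ball when $\Phi'>0$. The mean-learning game of [5, 14] and its logistic transforms are special cases.

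### 4.2 A game on which the projection is decisive

For scalar $\theta,\phi$, define
$$U=\theta\phi+\tfrac12\theta^2+\tfrac{12}{25}\phi^2-\tfrac52\log\cosh\theta-\log\cosh\phi,\qquad V=U+\tfrac12\cos U.$$

**Proposition 4.1.** *The game $V$ has the following properties.*

*(i) It is turning on $\mathbb R^2$ with $\sigma=1/100$. Its only critical point is the origin, which is a strict local minimax point.*

*(ii) Every nonconstant GDA orbit approaches a closed orbit.*

*(iii) On any ball about the origin, the weak Minty condition requires $\rho L>2$. The Jacobian is singular at some points of $\mathbb R^2$.*

*(iv) The origin is a repelling fixed point of PCAA whenever $\alpha\ge0$ and $\beta\gamma\ge0$ are not both zero.*

*(v) For every flow (LIN), either the origin is linearly unstable, or there is a nonempty open set of initial points whose trajectories stay away from the origin.*

*Proof.* (i) We have $U_{\theta\theta}\in[-\frac32,1]$ and $U_{\phi\phi}\in[-\frac1{25},\frac{24}{25}]$. Let $G=(U_\theta,-U_\phi)$ and $N=DG$, so $\|N\|\le5/2$. With $Qv=(v_2,-v_1)$ and $|v|=1$,
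$$\langle Nv,Qv\rangle=1+(U_{\theta\theta}+U_{\phi\phi})v_1v_2\ge1/50.$$
Apply (3.2) to $\Phi(s)=s+\frac12\cos s$, for which $\frac12\le\Phi'\le\frac32$. The origin is critical, and uniqueness follows from Theorem 3.5 on each disc. At the origin,
$$M:=J(0)=\begin{pmatrix}-3/2&1\\-1&1/25\end{pmatrix}.$$
The two quantities in Definition 2.2 are $-1/25$ and $47/2$.

Put $S=\frac94+\frac1{625}$. The eigenvalues $\lambda$ of $M$ are non-real, and
$$\operatorname{tr}M=-\tfrac{73}{50},\qquad\det M=\tfrac{47}{50},\qquad\operatorname{tr}M^2=S-2,\qquad\operatorname{tr}M^{\mathrm T}M=S+2.$$
Hence $\operatorname{Re}\lambda<0$ and $\operatorname{Re}\lambda^2>0$.

(ii) The fields $F$ and $G$ have the same orbits. We have $G(z)=M_\infty z+O(1)$, where $M_\infty$ has trace and determinant both equal to $1/25$. So all forward GDA orbits are bounded. The only critical point is repelling, and the Poincaré–Bendixson theorem gives the claim.

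(iii) Let $e_2=(0,1)$ and $z=tM^{-1}e_2$. As $t\to0$,
$$\langle F(z),z\rangle/|F(z)|^2\to\langle e_2,M^{-1}e_2\rangle=-75/47.$$
Thus $\rho>3/2$, while $L\ge\|M\|\ge3/2$.

Next, on the diagonal as $\theta=\phi\to\infty$, the Hessian $H=\nabla^2U$ tends to an invertible matrix and $\langle\nabla U,H^{-1}\nabla U\rangle=(2+o(1))U\to\infty$. Moreover,
$$\det\nabla^2V=(\Phi')^2\det H\,\Big(1+\frac{\Phi''}{\Phi'}\langle\nabla U,H^{-1}\nabla U\rangle\Big).$$
The ratio $\Phi''/\Phi'$ takes each of the values $\pm\frac12$ infinitely often. So this determinant changes sign, and $J$ is singular somewhere.

(iv) The derivative of the PCAA map at the origin has eigenvalues $1-\alpha\lambda+\beta\gamma\lambda^2$. Their real parts exceed $1$.

(v) The linearization of (LIN) at the origin has trace
$$\tfrac{73}{50}a-(S+2)b+(S-2)c.$$
If this is positive, the origin is linearly unstable. Otherwise $b>0$, $a\le5b$ and $c\le17b$.

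In the second case consider a level set $U=2\pi k$, where $k$ is a positive integer. On this set $F=G$ and $J=N-\frac12G\nabla U^{\mathrm T}$. Since $|G|=|\nabla U|$, along (LIN) we have
$$\dot U\ge\tfrac12\Big(b|\nabla U|^4-c\,(U_\theta^2-U_\phi^2)^2\Big)-50b|\nabla U|^2.\tag{4.2}$$

Let $U_\infty=\theta\phi+\frac12\theta^2+\frac{12}{25}\phi^2$ and $(p,q)=\nabla U_\infty$. Then $2U_\infty=p^2-25(p-q)^2$. Wherever $U_\infty\ge0$ and $z\ne0$, it follows that $q/p\in[\frac45,\frac65]$, and therefore
$$\Big(\frac{p^2-q^2}{p^2+q^2}\Big)^2\le\Big(\frac9{41}\Big)^2<\frac1{20}.$$
Now $U=U_\infty+O(|z|)$, $\nabla U=\nabla U_\infty+O(1)$, and $\nabla U_\infty$ is an invertible linear map. So for large $k$, everywhere on the level set,
$$(U_\theta^2-U_\phi^2)^2\le|\nabla U|^4/20\qquad\text{and}\qquad|\nabla U|^2\ge1000.$$
By (4.2), $\dot U\ge b\big(\frac3{40}|\nabla U|^4-50|\nabla U|^2\big)>0$ there. Hence no trajectory leaves the open set $\{U>2\pi k\}$, whose closure does not contain the origin. ∎

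By part (i) and Theorem 5.2 below, for every disc there are parameters, with $\alpha>0$ if desired, for which PPCA converges linearly to the origin from all points of that disc. This answers Q3.

## 5 Last-iterate linear convergence of PPCA

We first show that, on the whole space, the existence of a critical point need not be assumed.

**Theorem 5.1.** *Suppose the game is $(\sigma,\delta)$-turning on $\mathbb R^d$, with $\delta\le1/\sqrt2$ and $\|J\|\le L$. Then it has exactly one critical point $z^*$, and*
$$|F(z)|\ge\mu_0|z-z^*|\quad\text{for all }z,\qquad\mu_0=\tfrac L2\,e^{-4\pi L/(3\sigma)}.$$

*Proof.* *Step 1: planar fields.* Let $G$ be any $C^1$ field on $\mathbb R^2$ with $\|DG\|\le L$ that satisfies (3.1) with $Q=i$. Lemma 3.2 uses only (3.1), so $G$ has at most one zero.

Fix $\zeta_0$ with $G(\zeta_0)\ne0$ and solve $\dot\zeta=G(\zeta)$ from $\zeta_0$. The solution never meets a zero of $G$, and $|G(\zeta(t))|\le e^{Lt}|G(\zeta_0)|$. The argument of $G(\zeta(t))$ has derivative
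$$\langle DG\,G,iG\rangle/|G|^2\ge\sigma.$$
So by time $4\pi/(3\sigma)$ the solution has visited points $\zeta_0,\zeta_1,\zeta_2$ at which the directions of $G$ are $120^\circ$ apart. All three lie within distance
$$r=e^{4\pi L/(3\sigma)}|G(\zeta_0)|/L$$
of $\zeta_0$.

Put $H=-iG$, and apply Lemma 2.3 to $H$ on the disc of radius $3r$ about $\zeta_0$. The resulting point $\bar\zeta$ satisfies $\langle H(\bar\zeta),\zeta_j-\bar\zeta\rangle\ge0$ for each $j$.

For a unit vector $v$, the function $t\mapsto\langle H(\bar\zeta+tv),v\rangle=\langle G(\bar\zeta+tv),iv\rangle$ has positive derivative at its zeros. Once nonnegative, it stays nonnegative. Hence $\langle H(\zeta_j),\zeta_j-\bar\zeta\rangle\ge0$.

The unit vectors $h_j=H(\zeta_j)/|H(\zeta_j)|$ therefore satisfy $\langle h_j,\bar\zeta-\zeta_0\rangle\le r$. They are $120^\circ$ apart, so $|\bar\zeta-\zeta_0|\le2r$. Thus $\bar\zeta$ is interior to the disc, and $G(\bar\zeta)=0$. The same inequality reads $|G(\zeta_0)|\ge\mu_0|\zeta_0-\bar\zeta|$.

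Step 1 applies to the field obtained by restricting $F$ to a translate of an admissible plane and projecting onto that plane.

*Step 2: existence.* Take $R>|F(0)|/\mu_0$ and apply Lemma 2.3 to $-QF$ on the ball $|z|\le R$. Suppose the resulting point $\bar z$ is not critical. Then $|\bar z|=R$, and $QF(\bar z)$ is a positive multiple of $\bar z$.

The pair $u=F(\bar z)/|F(\bar z)|$, $m=\bar z/R$ is therefore admissible, and $iu=m$ in its plane. By Step 1, the projected field on $\operatorname{span}(u,m)$ has a zero $\zeta^*$ with $|\zeta^*|\le|F(0)|/\mu_0<R$. Lemma 3.2 for this planar field gives
$$0<\langle u,i(\bar z-\zeta^*)\rangle=-\langle m,\bar z-\zeta^*\rangle\le|\zeta^*|-R<0,$$
a contradiction. So a critical point $z^*$ exists, and it is unique by Theorem 3.5.

*Step 3: the error bound.* For $z\ne z^*$, the plane through $z^*$ spanned by $z-z^*$ and $F(z)$ is admissible by (3.6). Its projected field vanishes at $z^*$ and equals $F(z)$ at $z$. Step 1 gives the bound. ∎

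The next theorem answers Q2. Set
$$\nu=\max\Big\{\frac{\tau\sigma}{3L},\ \frac{\sigma^2}{2L^2}\Big\}\le\frac12.$$

**Theorem 5.2.** *Let $z^*$ be critical. Suppose the game is $(\sigma,\delta)$-turning on the ball $|z-z^*|\le4R/3$, with $\delta\le1/\sqrt2$ and $\|J\|\le L$ there. Let $|z_0-z^*|\le R$ and $0<\gamma\le1/(3L)$.*

*(i) If $0<\beta\gamma\le\nu/L^2$ and $0\le\alpha\le\beta\gamma\sigma^2/(10L)$, then the PPCA iterates satisfy*
$$|z_t-z^*|^2\le\Big(1-\frac{\beta\gamma\sigma^2\mu}{4L}\Big)^t|z_0-z^*|^2,\qquad\mu=\inf_{0<|z-z^*|\le R}\frac{|F(z)|}{|z-z^*|}>0.$$
*Under the hypotheses of Theorem 5.1, this holds for every $z_0\in\mathbb R^d$ with $\mu_0$ in place of $\mu$.*

*(ii) If $\alpha=0$ and step $t$ uses $\beta_t=\nu R(1-\nu^2)^{t/2}/|C_\gamma(z_t)|$, then*
$$|z_t-z^*|\le R(1-\nu^2)^{t/2}.$$
*Thus $|z_t-z^*|\le\epsilon$ once $t\ge2\nu^{-2}\log(R/\epsilon)$. This is $O((L/\sigma)^2\log(R/\epsilon))$ iterations for fixed $\delta<1/\sqrt2$, and $O((L/\sigma)^4\log(R/\epsilon))$ iterations at $\delta=1/\sqrt2$.*

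*Proof.* Let $w=z_t-z^*$ with $0<|w|\le R$, and put $g=F(z_t)$ and $C=C_\gamma(z_t)$. The prediction lies within $(1+\gamma L)|w|\le4R/3$ of $z^*$. Theorem 3.5 gives $C\ne0$ and $\langle C,-w\rangle\ge\nu|C||w|$. Since $C\perp g$,
$$|z_{t+1}-z^*|^2\le|w|^2+2\alpha|g||w|+\alpha^2|g|^2-2\beta\langle C,-w\rangle+\beta^2|C|^2.\tag{5.1}$$

(i) We have $\beta|C|\le\beta\gamma L^2|w|\le\nu|w|$, so $\beta^2|C|^2\le\beta\langle C,-w\rangle$. Using (3.5), $|g|\le L|w|$ and $\alpha L\le1/20$, we obtain
$$|z_{t+1}-z^*|^2\le|w|^2-\Big(\frac{\beta\gamma\sigma^2}{2L}-2\alpha-\alpha^2L\Big)|g||w|\le|w|^2-\frac{\beta\gamma\sigma^2}{4L}|g||w|.$$
The iterates therefore stay within distance $R$ of $z^*$, and the rate follows from $|g|\ge\mu|w|$.

It remains to see that $\mu>0$. By (3.1), $J(z^*)$ is invertible. Since $z^*$ is the only zero of $F$ in the compact ball, the infimum is positive.

(ii) Put $R_t=R(1-\nu^2)^{t/2}$ and assume $|w|\le R_t$. By (5.1),
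$$|z_{t+1}-z^*|^2\le|w|^2-2\nu^2R_t|w|+\nu^2R_t^2.$$
The right side is convex in $|w|\in[0,R_t]$. Its endpoint values are $\nu^2R_t^2$ and $(1-\nu^2)R_t^2$, and both are at most $R_{t+1}^2$. Induction completes the proof. ∎

For the games of Section 4.1, constant parameters already give the bilinear rate.

**Theorem 5.3.** *Suppose (4.1) and $\|J\|\le L$ hold on $\mathbb R^d$. Put*
$$k=(1-\delta_0)\Big(\sqrt{1-\delta_0^2}-\delta_0\Big),\qquad K=(1+3\delta_0)L,\qquad q=(ks/K)^2.$$
*For any $\gamma>0$, take $\beta=k/(\gamma K^2)$ and $0\le\alpha\le q/(6L)$. Then, for every $z_0$,*
$$|z_t-z^*|^2\le(1-q/2)^t|z_0-z^*|^2.$$

*Proof.* The point $z^*$ exists by Theorem 5.1. Use $w,g,v,n,u,m,\psi$ as in the proof of Theorem 3.5, but now let $x=|Bv|\ge s$.

The matrices of norm at most $L$ that satisfy (4.1) form a closed convex set. Averaging $J$ over segments therefore gives
$$g=J_1w,\qquad C=\gamma P_zJ_2g,\qquad J_j=B+c_jI+E_j,$$
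with $\|J_j\|\le L$ and $\|E_j\|\le\delta_0s\le\delta_0x$.

The component of $g$ orthogonal to $v$ is $|w|(Bv+e)$ with $|e|\le\delta_0x$. Hence
$$|g|\sin\psi\ge(1-\delta_0)x|w|,\qquad\langle Bu,m\rangle=\langle Bv,n\rangle\ge\sqrt{1-\delta_0^2}\;x.$$
The first inequality also shows that $(1-\delta_0)s\le L$, so $q\le1$. By (3.7),
$$\langle C,-w\rangle=\gamma|w||g|\sin\psi\,\langle J_2u,m\rangle\ge\gamma kx^2|w|^2.$$

Since $P_zJ_1w=P_zg=0$, we have
$$P_zJ_2g=P_zJ_1(B+E_1)w+P_z(E_2-E_1)g.$$
Thus $|C|\le\gamma Kx|w|$. Substituting both estimates in (5.1) bounds the ratio of successive squared distances by $1-q+2\alpha L+\alpha^2L^2\le1-q/2$. ∎

**Remark 5.4.** For a bilinear game with invertible $A$, Li and Yang [14] obtain complexity of order $(L/\sigma_{\min}(A))^2\log(1/\epsilon)$. Theorem 5.3 keeps this order for nonlinear games. Those games have uniformly nonsingular Jacobians, so they also belong to the setting studied in [1, 18].

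Theorem 5.2 goes further. By Proposition 4.1(iii), it applies outside both that setting and the weak Minty range of [2]. It does not contain those results, since, for example, the field $F(z)=z$ is not turning.

If $Q$ were known, one could instead work with $Q^{\mathrm T}F$, which is pseudomonotone by the argument of Lemma 3.2. PPCA finds a suitable direction from two gradients without knowing $Q$. In the plane, its effect is related to Duff's rotation of vector fields [7]. The step lengths in Theorem 5.2(ii) are the classical geometric ones from subgradient methods [9].

Finally we answer Q4. By a *two-gradient rule* we mean an update
$$z^+=z-aF(z)-bF(\hat z),$$
where $\gamma$ is fixed and $a,b$ are continuous real functions of $\langle F(\hat z),F(z)\rangle/|F(z)|^2$ and $|F(\hat z)|/|F(z)|$. Both PCAA and PPCA are such rules for all real $\alpha,\beta,\gamma$.

**Theorem 5.5** (Sharpness of the threshold). *The quadratic game*
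$$V=\theta^{\mathrm T}\phi+\tfrac12(\theta_1^2-\phi_1^2)-\tfrac12(\theta_2^2-\phi_2^2),\qquad\theta,\phi\in\mathbb R^2,$$
*is $(2\delta-\sqrt2,\delta)$-turning on $\mathbb R^4$ for every $\delta\in(1/\sqrt2,1)$. Its only critical point is the origin. For every two-gradient rule there is a $z_0\ne0$ from which $|z_t|$ is nondecreasing.*

*Proof.* In the coordinates $\zeta_j=\phi_j+i\theta_j$,
$$F(\zeta_1,\zeta_2)=\big((1+i)\zeta_1,\ (-1+i)\zeta_2\big).$$
Let $Q$ be multiplication by $i$. Then $\|J-2Q\|=\sqrt2$, so every admissible pair satisfies $\langle Jv,\ell\rangle\ge2\delta-\sqrt2$.

Put $r=(|\zeta_1|^2-|\zeta_2|^2)/(|\zeta_1|^2+|\zeta_2|^2)\in[-1,1]$. The two arguments of $a$ and $b$ equal $1-\gamma r$ and $(1-2\gamma r+2\gamma^2)^{1/2}$. One step therefore multiplies $\zeta_1$ and $\zeta_2$ by continuous functions of $r$, namely
$$p_\pm(r)=1-(a+b)(\pm1+i)\pm2i\gamma b.$$
Their real parts sum to $2$, so $\max\{|p_+(r)|,|p_-(r)|\}\ge1$ for every $r$.

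If $|p_+(1)|\ge1$, start with $\zeta_2=0$. If $|p_-(-1)|\ge1$, start with $\zeta_1=0$. Otherwise $|p_+|-|p_-|$ is negative at $r=1$ and positive at $r=-1$, so $|p_+|=|p_-|\ge1$ at some $r\in(-1,1)$. Start at a point with this value of $r$.

In all three cases the iteration preserves $r$, and the norm never decreases. ∎

The normalized steps of Theorem 5.2(ii) also fail on this game, since at $r=0$ their multipliers are $1\pm2i\gamma\beta_t$. Moreover, $J$ has no real eigenvalue, so every nonconstant GDA orbit has nonzero curvature. Nonvanishing curvature alone is therefore enough in dimension two, but not in dimension four.

## 6 Conclusion

The projection in centripetal acceleration has no effect in bilinear games, but it can decide convergence in nonlinear ones. Under the turning condition with $\delta\le1/\sqrt2$, the projected term points toward the unique critical point and PPCA converges linearly, even when GDA has attracting cycles. Above this threshold, every two-gradient rule fails on a single quadratic game.

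The results have limits. The critical point need not be a Nash equilibrium. The parameters are chosen from $L$, $\sigma$ and $\delta$, and the normalized steps also need a bound on the initial distance. With constant parameters, our general bound $\mu_0$ is exponentially small in $L/\sigma$, and we do not know whether it can be improved for zero-sum games. We make no claim that neural GAN objectives are turning. Allowing $Q$ to vary with $z$ and allowing noisy gradients are the natural next steps in that direction.
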